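# Fairness up to an Additive Constant in Submodular Maximization over a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair matroid submodular maximization, one seeks a high-value independent set containing between $\ell_c$ and $u_c$ items from each of $C$ groups. El Halabi, Tarnawski, Norouzi-Fard and Vuong gave a $(1-1/e)$-approximation for monotone objectives, and a counterpart for non-monotone ones, that meets these bounds in expectation. The set it returns may miss a bound $b$ by about $\sqrt{b\log C}$ items. We reduce this error to a constant. Losing only $\epsilon$ in either approximation ratio, we miss every bound by $O(1/\epsilon^2)$ items with probability one, however large the bounds and the number of groups. For monotone objectives we also give a constant-factor approximation that respects all upper bounds and misses each lower bound by at most **one** item. By a recent conditional hardness result, one cannot be replaced by zero. Both results come from a random walk that combines the additive guarantees of iterated rounding with approximate preservation of submodular value.

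## 1 Introduction

Algorithms that choose committees, summaries or recommendations are often required to represent each demographic group adequately. The quality of such a selection is commonly modeled by a submodular function, and its structural restrictions by a matroid. We study how closely representation requirements can be met while keeping nearly all of the achievable quality.

Following Celis, Huang and Vishnoi (2018), we split a ground set $V$ of $n$ items into color groups $V_1,\dots,V_C$ and call $S$ *fair* if $\ell_c\le |S\cap V_c|\le u_c$ for every $c$. *Fair matroid submodular maximization* (FMSM) asks for a fair independent set of maximum value.

In the absence of fairness, the optimal ratio for monotone objectives is $1-1/e$ (Calinescu et al., 2011; Feige, 1998). El Halabi et al. (2024, Theorem 3.3) match this ratio when fairness is required only in expectation. For non-monotone objectives they obtain $(1-r-\epsilon)/4$, where $r$ is a parameter of the feasible polytope. With constant probability, their solution misses each bound $b$ by at most $\sqrt{3b\ln(2C)}$.

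Exact fairness has since been shown to cost more than a constant factor. Chekuri et al. (2026, Theorem 6) rule out an $\omega(\log\log n/\log n)$-approximation already for bipartite perfect matchings, a special case of monotone FMSM. They assume the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$. Their reduction to submodular orienteering, combined with the algorithm of Belgi and Nutov (2026), gives an $\Omega(1/\log n)$-approximation in polynomial time.

A constant ratio therefore requires some violation. In all the algorithms we know of, the guaranteed violation grows with the bounds. El Halabi et al. (2023) select at least $\lfloor \ell_c/2\rfloor$ items of color $c$. Mahabadi, Sarkar and Tarnawski (2025) select $(1-\epsilon)\ell_c$ items in expectation, with ratio $0.499\epsilon$. For a constant number of colors, Chekuri et al. (2026, Theorem 7) select $(1-\epsilon)\ell_c$ items with ratio $1/2-\epsilon$.

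### 1.1 Our contributions

We show that an additive constant violation suffices. Table 1 compares our guarantees with earlier ones.

**Table 1.** Polynomial-time algorithms for FMSM over a general matroid, for constant $\epsilon>0$. Rows marked † are also exactly fair in expectation.

| Function | Ratio | Number of items of color $c$ | Holds | Reference |
|---|---|---|---|---|
| Monotone | $\Omega(1/\log n)$ | $[\ell_c,u_c]$ | always | Chekuri et al. (2026); Belgi and Nutov (2026) |
| Monotone | $1/(4+\epsilon)$ | $[\lfloor\ell_c/2\rfloor,u_c]$ | always | El Halabi et al. (2023, 2024) |
| Monotone | $0.499\epsilon$ | $[(1-\epsilon)\ell_c,u_c]$ | lower bound in expectation | Mahabadi et al. (2025) |
| Monotone, $C=O(1)$ | $1/2-\epsilon$ | $[(1-\epsilon)\ell_c,u_c]$ | always | Chekuri et al. (2026) |
| Monotone† | $1-1/e$ | $[\ell_c-\sqrt{3\ell_c\ln 2C},\,u_c+\sqrt{3u_c\ln 2C}]$ | constant probability | El Halabi et al. (2024) |
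| Non-monotone† | $(1-r-\epsilon)/4$ | as in the previous row | constant probability | El Halabi et al. (2024) |
| Monotone† | $1-1/e-\epsilon$ | $[\ell_c-O(\epsilon^{-2}),\,u_c+O(\epsilon^{-2})]$ | always | **Theorem 3.1** |
| Non-monotone† | $(1-r-\epsilon)/4$ | as in the previous row | always | **Theorem 3.1** |
| Monotone | $1/24$ | $[\ell_c-1,u_c]$ | always | **Theorem 4.1** |
| Monotone, $O(1)$ colors with small $\ell_c$ | $1-1/e-\epsilon$ | $[(1-\epsilon)\ell_c,u_c]$ | always | **Corollary 4.3** |

Our main result (Theorem 3.1) keeps both ratios of El Halabi et al. (2024) up to $\epsilon$, and keeps fairness in expectation. It replaces their violation bound by $O(1/\epsilon^2)$, valid on every run.

Behind it is a rounding scheme for matroid polytopes that never queries the objective (Theorem 3.2). The scheme also handles overlapping groups. Its expected error in each group is $O(1/\epsilon)$, which we show to be optimal for any rounding of the multilinear relaxation (Theorem 3.11).

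For monotone objectives we then enforce the upper bounds exactly. Theorem 4.1 gives a $1/24$-approximation that misses each lower bound by at most one. Under the complexity assumptions above, this determines the smallest additive violation that permits a constant ratio. Corollary 4.3 improves the ratio in Theorem 7 of Chekuri et al. (2026) from $1/2-\epsilon$ to $1-1/e-\epsilon$, and allows arbitrarily many colors with large lower bounds.

These results have two limitations. The constant hidden in $O(1/\epsilon^2)$ is very large, and we have not optimized it. Also, an additive guarantee is vacuous for lower bounds equal to one, so we do not subsume the results of Mahabadi et al. and Chekuri et al. on near-perfect matchings.

### 1.2 Additional related work

For *linear* objectives, additive violations are classical. Király, Lau and Singh (2012) obtain them for matroids by discarding constraints with few fractional variables, an idea of Beck and Fiala (1981). Random-walk rounding was developed by Lovett and Meka (2015) and carried into matroid polytopes by Bansal and Nagarajan (2016). The closest scheme to ours is the sub-isotropic rounding of Bansal (2019), which adds concentration of linear functions to iterated rounding.

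Our walk follows this template. What is new is a condition on its steps, together with potential functions, that controls a submodular objective. Pipage and swap rounding (Calinescu et al., 2011; Chekuri, Vondrák and Zenklusen, 2010) preserve such objectives without loss, but control group counts only through tail bounds.

We borrow several further tools:

- Reducing leverage scores by rescaling appears in Cohen et al. (2015) and is related to the transform of Forster (2002).
- Rounding one binary digit at a time follows Lovász, Spencer and Vesztergombi (1986).
- Lemma 3.8 uses the independent-copies argument of Bollobás and Thomason (1987).
- Averaging the multilinear extension along a ray, as in Section 4, is in the spirit of Filmus and Ward (2014).

Discrepancy for non-additive functions has been studied by Hollender et al. (2025) and by Avila, Rohwedder and Wennmann (2026). There the goal is to balance many such functions across the parts of a partition. Beyond polynomial time, Inamdar (2027) achieves ratio $1-1/e-\epsilon$ for monotone FMSM with exact fairness, in time exponential in the solution size.

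## 2 Preliminaries

The objective $f:2^V\to\mathbb R_+$ is submodular and is accessed through a value oracle. The matroid $\mathcal I$ has rank function $\operatorname{rk}$ and is accessed through an independence oracle. We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf 1_i$ for that of $\{i\}$, $x(T)=\sum_{i\in T}x_i$, and $a^+=\max\{a,0\}$. Running times are in expectation.

**Fair matroid submodular maximization.** The bounds $\ell_c,u_c$ are integers, and the groups are disjoint unless we say otherwise. Let $\mathcal F\neq\emptyset$ be the family of fair independent sets, and let $\mathrm{OPT}=\max_{S\in\mathcal F}f(S)$. Define
$$P_{\mathcal I}=\{x\ge0: x(T)\le \operatorname{rk}(T)\ \forall T\subseteq V\},\qquad P_{\mathcal F}=\{x\in P_{\mathcal I}:\ell_c\le x(V_c)\le u_c\ \forall c\}.$$
The polytope $P_{\mathcal F}$ is integral, and linear optimization over it takes polynomial time (El Halabi et al., 2023, Appendix C). Let $r$ be the minimum of $\|x\|_\infty$ over $x\in P_{\mathcal F}\cup(\mathbf 1-P_{\mathcal F})$.

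**Multilinear extension.** Let $F(x)=\mathbb E f(R(x))$, where $R(x)$ contains each $i$ independently with probability $x_i$. Subscripts on functions denote partial derivatives. The function $x\mapsto F(\mathbf 1-x)$ is the extension of the submodular function $\bar f(S)=f(V\setminus S)$. Put $(u\oplus z)_i=u_i+z_i-u_iz_i$.

**Fact 2.1.**

(a) We have $F_{ii}=0$ and $F_{ij}\le0$. Hence $F$ is concave along non-negative directions and convex along $\mathbf 1_i-\mathbf 1_j$ (Calinescu et al., 2011).

(b) For $u,z\in[0,1]^V$, we have $F(u\oplus z)\ge(1-\|u\|_\infty)F(z)$ (Buchbinder et al., 2014, Lemma 2.2).

**Solving the relaxation.** We use two known randomized algorithms. Each runs in polynomial time for any fixed $\epsilon>0$.

**Lemma 2.2.**

(a) (Calinescu et al., 2011.) Let $f$ be monotone, let $T\in(0,1]$, and let $P\ne\emptyset$ be $P_{\mathcal I}$ intersected with explicit linear constraints. Continuous greedy, stopped at time $T$, yields $x\in P$ with $\mathbb E F(Tx)\ge(1-e^{-T}-\epsilon)f(O)$ for every $O$ with $\mathbf 1_O\in P$.

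(b) (Du, 2022; Mualem and Feldman, 2023, Section 3.) For general $f$, the Frank–Wolfe algorithm started at $z\in P_{\mathcal F}$ yields $x\in P_{\mathcal F}$ with
$$\mathbb E F(x)\ge\tfrac14(1-\|z\|_\infty-\epsilon)\,\mathrm{OPT},\qquad 1-\|x\|_\infty\ge\tfrac14(1-\|z\|_\infty).$$
The same holds for $\bar f$ over $\mathbf 1-P_{\mathcal F}$.

The second inequality in (b) follows from the form of the algorithm. It makes at most $(\ln 2)/\delta$ updates $x\leftarrow(1-\delta)x+\delta v$, with $v$ in the polytope and $\delta\le1/2$. So $z$ keeps weight at least $1/4$ in every iterate.

## 3 General case

This section proves our main result, for both monotone and non-monotone objectives.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$, there is a polynomial-time algorithm for FMSM whose output $S\in\mathcal I$ satisfies, with probability one,*
$$\ell_c-O(1/\epsilon^2)\le|S\cap V_c|\le u_c+O(1/\epsilon^2)\qquad\text{for all }c.$$
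*Moreover, $\mathbb E|S\cap V_c|\in[\ell_c,u_c]$ for all $c$, and $\mathbb Ef(S)\ge\alpha\,\mathrm{OPT}$. Here $\alpha=1-1/e-\epsilon$ if $f$ is monotone, and $\alpha=(1-r-\epsilon)/4$ otherwise.*

We derive it from the following rounding theorem.

**Theorem 3.2.** *Let $x\in P_{\mathcal I}$ be rational, let $\epsilon\in(0,1)$, and let every item belong to at most $t$ of the groups $V_1,\dots,V_C$. In time polynomial in the input size and $1/\epsilon$, one can sample $S\in\mathcal I$ with the following properties, where $\delta_c=|S\cap V_c|-x(V_c)$ and $\Delta=O(t/\epsilon^2)$.*

*(i) $\mathbb E\mathbf 1_S=x$. If $x(V)=\operatorname{rk}(V)$, then $S$ is a base.*

*(ii) For every $c$, we always have $|\delta_c|\le\Delta$, and $\mathbb E\delta_c^2\le\Delta$.*

*(iii) For every non-negative submodular $f$, with maxima taken within $[0,1]^V$,*
$$\mathbb Ef(S)\ge F(x)-\epsilon\min\Big\{\max_{z\le x}F(z),\ \max_{z\ge x}F(z)\Big\}.$$
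*In particular, $\mathbb Ef(S)\ge(1-\epsilon)F(x)$ if $f$ is monotone.*

*(iv) $\mathbb E\exp(\lambda\delta_c)\le\exp(32\lambda^2x(V_c))$ for every $c$ and $|\lambda|\le1/32$.*

Part (iv) is not needed for Theorem 3.1. It shows that the Chernoff-type bounds of swap rounding survive, with worse constants, for every $\epsilon$.

### 3.1 A random walk with decorrelated steps

Because $F_{ij}\le0$, a small random step of mean zero loses value, to second order, only through *positive* correlations between coordinates. We therefore look for steps in which these are weak.

**Definition 3.3.** A finitely supported random vector $d$ is *$\rho$-decorrelated* if $d$ and $-d$ have the same law and
$$\sum_{j\ne i}\big(\operatorname{corr}(d_i,d_j)^+\big)^2\le\rho^2\qquad\text{for every }i.$$
The correlation coefficient is taken to be zero if either variance vanishes.

The next lemma will provide such steps in any subspace of small codimension.

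**Lemma 3.4.** *Let $0<\theta<\tau<1$ be rational, and let $A$ be an integer matrix with $q\ge1$ columns and rank at most $\theta q$. In time polynomial in the input size and $1/(\tau-\theta)$, one can find a nonzero rational diagonal matrix $D\ge0$ such that the orthogonal projection $\Pi$ onto the row space of $AD$ has all diagonal entries at most $\tau$.*

*Proof sketch.* We restrict to a dense set of columns and repeatedly shrink a column whose diagonal entry is too large. A determinant bounds the number of repetitions. The full proof is in Appendix A.1. ∎

We now describe how to round $x\in P_{\mathcal I}$ to the grid $h\mathbb Z^V$, where $1/h$ is a positive integer. An item $i$ is *live* if $x_i\notin h\mathbb Z$, and $L$ denotes the set of live items. A group is *active* if it has more than $K$ live items, for a threshold $K$ chosen below.

A set $T$ is *tight* if $x(T)=\operatorname{rk}(T)$. Tight sets are closed under union and intersection. An item that lies in no tight set is *free*. We partition the other items into classes, placing two items together when they lie in the same tight sets.

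The class of $i$ equals $T\setminus T'$, where $T$ is the smallest tight set containing $i$ and $T'$ is the largest tight subset of $T$ avoiding $i$. Thus $x$ has an integer sum on each class. If a class has live items, we call the set of these items a *block*. Since $1/h$ is an integer, **every block has at least two items**.

Steps are built from *atoms*. These are vectors $\mathbf 1_i$ or $\mathbf 1_i-\mathbf 1_j$ with pairwise disjoint supports in $L$. Let $B$ be the matrix whose $q$ columns are the atoms. We use one of two rules to choose the atoms and a constraint matrix $A$.

**Rule I** has an integer parameter $N\ge4$, and sets $K=3tN$, $\theta=1/N$, $\tau=2/N$.

- Pair up the items of each block, leaving out at most one. Each pair gives an atom $\mathbf 1_i-\mathbf 1_j$. Each free live item gives an atom $\mathbf 1_i$.
- The matrix $A$ has a row $\mathbf 1_{V_c}^\top B$ for each active group.

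Here $q\ge|L|/3$, and $A$ has at most $t|L|/K\le\theta q$ rows.

**Rule II** is for disjoint groups and is used in Section 4. It sets $K=2$, $\theta=2/3$, $\tau=0.67$.

- Each block of size two gives an atom $\mathbf 1_i-\mathbf 1_j$. Every other live item gives an atom $\mathbf 1_i$.
- The matrix $A$ has a row $\mathbf 1_X^\top B$ for each $X$ that is an active group or a block of size at least three.

With $q_2$ atoms of the first kind and $q_1$ of the second, $A$ has at most $(2q_2+q_1)/3+q_1/3=\theta q$ rows.

**Algorithm 1: Walk$(x,h,\gamma)$**

1. Fix the box $Q=\prod_i\big[h\lfloor x_i/h\rfloor,\ h\lceil x_i/h\rceil\big]$.
2. While some item is live:
   1. Form $B$ and $A$ by the chosen rule, and obtain $D$ and $\Pi$ from Lemma 3.4.
   2. Let $v^1,\dots,v^q$ be the columns of $BD(I-\Pi)$.
   3. Take the largest $\omega$ such that $x\pm\omega v^l\in P_{\mathcal I}\cap Q$ and $\|\omega v^l\|_1\le\gamma h$ for all $l$.
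   4. Set $x\leftarrow x+d$, where $d=\pm\omega v^l$ with the sign and the index $l$ uniformly random.
3. Return $x$.

**Lemma 3.5.** *Under either rule, the following hold.*

*(a) Each step moves only live items, keeps tight sets tight, and preserves $x(V_c)$ for every active group.*

*(b) Given the past, each step $d$ is $\sqrt{\tau/(1-\tau)}$-decorrelated, and $\mathbb E(a\cdot d)^2\le\frac{2}{1-\tau}\sum_ia_i^2\,\mathbb Ed_i^2$ for every vector $a$.*

*(c) The running time is polynomial in the input size, $1/\gamma$ and $1/(\tau-\theta)$.*

*Proof sketch.* The coefficients of the atoms lie in $\ker A$ and have covariance proportional to $D(I-\Pi)D$. A projection with small diagonal has short rows, which gives (b). Each step either has substantial variance or may reach a smaller face. See Appendix A.1. ∎

### 3.2 Potential functions

The expected value of $F$ can still decrease along the walk. We will replace $F$ by a nearby function whose Hessian has enough weight on the diagonal to pay for the remaining correlations.

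**Definition 3.6.** Let $\Psi$ be continuous on $[0,1]^U$ and three times continuously differentiable in the interior.

- $\Psi$ is *$\rho$-dominant* if, at every interior point, $\Psi_{ij}\le0$ for all $i\ne j$ and there are weights $w_i>0$ with
$$w_i\Psi_{ii}\ge\rho\Big(\sum_{j\ne i}w_j^2\Psi_{ij}^2\Big)^{1/2}\qquad\text{for every }i.$$
- $\Psi$ is *$\Lambda$-regular* if its first partial derivatives are at most $\Lambda$ in absolute value, and its third partial derivatives are at most $\Lambda\eta^{-2}$ in absolute value on $[\eta,1-\eta]^U$, for every $\eta\in(0,1/2)$.

**Lemma 3.7.** *Let $\Psi$ be $\rho$-dominant and $\Lambda$-regular, with $|U|\le n$. Consider a walk in $[0,1]^U$ that starts at $y$ and almost surely stops, at a point $y'$. Suppose that each step is $\rho$-decorrelated given the past, and has $\ell_1$-norm at most $\gamma<1/8$. Then*
$$\mathbb E\Psi(y')\ge\Psi(y)-3n^2\gamma^{1/3}\Lambda.$$

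*Proof.* Fix an interior point and a $\rho$-decorrelated vector $d$. Put $\nu_i=\mathbb Ed_i^2$ and $p_{ij}=\operatorname{corr}(d_i,d_j)^+$. For $i\ne j$, the AM–GM inequality gives
$$\Psi_{ij}\,\mathbb E[d_id_j]\ge-|\Psi_{ij}|\,p_{ij}\sqrt{\nu_i\nu_j}\ge-\tfrac12|\Psi_{ij}|\,p_{ij}\Big(\nu_i\frac{w_j}{w_i}+\nu_j\frac{w_i}{w_j}\Big).$$
Summing over $i,j$, we get
$$\mathbb E\big[d^\top\nabla^2\Psi\,d\big]\ge\sum_i\frac{\nu_i}{w_i}\Big(w_i\Psi_{ii}-\sum_{j\ne i}p_{ij}\,w_j|\Psi_{ij}|\Big)\ge0,\tag{1}$$
where the last step uses Cauchy–Schwarz and dominance.

Let $\eta=\gamma^{1/3}$, and map the whole walk into $[\eta,1-\eta]^U$ by $z\mapsto\eta\mathbf 1+(1-2\eta)z$. The steps remain $\rho$-decorrelated, and the value of $\Psi$ at each of the two endpoints changes by at most $n\eta\Lambda$.

Apply Taylor's theorem to a step $d$ of the mapped walk. The linear term has mean zero, and the quadratic term has non-negative mean by (1). The remainder is at most $\Lambda\eta^{-2}\|d\|_1^3\le n\eta\Lambda\|d\|_2^2$ in absolute value. The walk is a martingale in the unit cube, so the expected sum of $\|d\|_2^2$ over all steps is at most $n$. By bounded convergence, the total expected loss is at most $(2n+n^2)\eta\Lambda$. ∎

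To construct a dominant function, we bound a row of the Hessian by a difference of two first derivatives. The bound does not depend on the dimension.

**Lemma 3.8.** *Let $G$ be the multilinear extension of a submodular function $g$ on $U$. For all $z\in(0,1)^U$ and $i\in U$,*
$$\Big(\sum_{j\ne i}z_j(1-z_j)\,G_{ij}(z)^2\Big)^{1/2}\le2\Big(G_i\big(\tfrac z2\big)-G_i\big(\tfrac{\mathbf 1+z}2\big)\Big).$$

*Proof.* The function $H=G_i$ is the multilinear extension of $T\mapsto g(T\cup\{i\})-g(T)$ on $U\setminus\{i\}$. This set function is non-increasing. It is therefore a constant plus a non-negative combination of indicators of down-closed families.

The left side of the claim is a seminorm in $H$, the right side is linear in $H$, and both vanish on constants. So it suffices to treat $H(z)=\mathbb P[R(z)\in\mathcal D]$ with $\mathcal D$ down-closed. Let $p=H(z)$.

The standardized indicators of the events $j\in R(z)$ are orthonormal and have mean zero. The inner product of the $j$-th one with the indicator of $R(z)\in\mathcal D$ is $\sqrt{z_j(1-z_j)}\,H_j(z)$. By Bessel's inequality, the left side is at most $\sqrt{p(1-p)}$.

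The union of two independent copies of $R(z/2)$ has a product distribution with marginals at most $z$. It thus lies in $\mathcal D$ with probability at least $p$. When it does, both copies lie in $\mathcal D$. Hence $H(z/2)\ge\sqrt p$.

Similarly, the intersection of two independent copies of $R((\mathbf 1+z)/2)$ has marginals at least $z$. When it lies outside $\mathcal D$, so do both copies. Hence $1-H((\mathbf 1+z)/2)\ge\sqrt{1-p}$. Together,
$$H\big(\tfrac z2\big)-H\big(\tfrac{\mathbf 1+z}2\big)\ge\sqrt p+\sqrt{1-p}-1=\frac{2\sqrt{p(1-p)}}{\sqrt p+\sqrt{1-p}+1}\ge\tfrac12\sqrt{p(1-p)}.\qquad∎$$

**Lemma 3.9.** *Let $g:2^U\to[0,M]$ be submodular with multilinear extension $G$, and let $0<\rho\le1/288$. There is a $\rho$-dominant, $O(M)$-regular function $\Psi$ with*
$$G\le\Psi\le G+576\rho M.$$

*Proof sketch.* We add to $G$ a small multiple of $G(a(y))+G(b(y))$, where $a(y)\le y/2$ is convex and $b(y)\ge(\mathbf 1+y)/2$ is concave in each coordinate. The diagonal of the new Hessian is proportional to $G_i(a)-G_i(b)$, which pays for the off-diagonal entries of $G$ by Lemma 3.8. The correction has off-diagonal entries of its own. We pay for them in the same way and continue in a geometric series. See Appendix A.2. ∎

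### 3.3 Algorithms with additive violation

The error in Lemma 3.9 depends on the maximum of $g$, which could be far larger than $F(x)$. Rounding one binary digit at a time confines each walk to a small box. The next lemma controls the maximum over that box.

**Lemma 3.10.** *Let $x\in[0,1]^V$. If a random point $z\in[0,1]^V$ satisfies $\mathbb Ez\le2x$, then $\mathbb EF(z)\le10\max_{0\le u\le x}F(u)$.*

*Proof.* Let $u$ maximize $F$ over the box $[0,x/2]$, and put $p_i=F_i(u)^+$. Let $v_i=x_i/2$ if $p_i>0$, and $v_i=0$ otherwise. First-order optimality and concavity along $u$ give
$$\tfrac12\,p\cdot x=\nabla F(u)\cdot v\le\nabla F(u)\cdot u\le F(u)-F(0)\le F(u).$$
By Fact 2.1, $\frac12F(z)\le F(u\oplus z)\le F(u)+p\cdot z$. Taking expectations gives $\frac12\mathbb EF(z)\le F(u)+2p\cdot x\le5F(u)$. ∎

*Proof of Theorem 3.2.* Let $J\ge0$ be the least integer such that $2^{-J}\le\min\{x_i,1-x_i\}$ for all fractional $x_i$. For $j=J,J-1,\dots,0$, run Algorithm 1 on the current point, using Rule I with
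$$h=2^{-j},\qquad\epsilon_j=\frac{\epsilon}{20(j+1)^2},\qquad N_j=\big\lceil(2400/\epsilon_j)^2\big\rceil,\qquad K_j=3tN_j.$$
Take $\gamma$ to be a sufficiently small constant times $(\epsilon_j/n^2)^3$. The final point is an integral point $\mathbf 1_S$ of $P_{\mathcal I}$. The running time follows from Lemma 3.5(c).

*(i)* The process is a martingale, and tight sets remain tight.

*(ii)* In stage $j$, the sum over $V_c$ is constant until the group has at most $K_j$ live items. Each of these then stays in an interval of length $2^{-j}$. Hence
$$|\delta_c|\le\Delta:=\sum_{j\ge0}2^{-j}K_j=O\Big(\frac t{\epsilon^2}\sum_{j\ge0}2^{-j}(j+1)^4\Big)=O(t/\epsilon^2).$$
The expected sum of squared increments of each such item during the stage is at most $4^{-j}/4$. Since $\tau\le1/2$, Lemma 3.5(b) gives $\mathbb E\,d(V_c)^2\le4\sum_{i\in V_c}\mathbb Ed_i^2$ for every step. Martingale increments are orthogonal, so $\mathbb E\delta_c^2\le\sum_j4^{-j}K_j\le\Delta$.

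*(iii)* Condition on the history before stage $j$. Let $x'$ be the starting point of the stage, $x''$ its endpoint, $Q$ its box, and $U$ its initial set of live items. Put $M_j=\max_QF$.

Identify $Q$ with $[0,1]^U$ by translating and scaling by $1/h$. Then $F$ becomes a multilinear function with non-positive mixed derivatives. It is therefore the extension $G$ of a submodular function $g:2^U\to[0,M_j]$.

The steps are $\rho$-decorrelated with $\rho=2/\sqrt{N_j}\le\epsilon_j/1200$. Lemmas 3.7 and 3.9 give
$$\mathbb EF(x'')\ge F(x')-576\rho M_j-O(n^2\gamma^{1/3}M_j)\ge F(x')-\epsilon_jM_j.\tag{2}$$

Every $z\in Q$ satisfies $|z_i-x'_i|\le\min\{x'_i,1-x'_i\}$ for all $i$. For $j=J$ this follows from the choice of $J$. For $j<J$ it holds because every live $x'_i$ is an odd multiple of $h/2$. Thus
$$z\le2x'\qquad\text{and}\qquad\mathbf 1-z\le2(\mathbf 1-x').$$
Now remove the conditioning, and let $z$ maximize $F$ over the random box $Q$. Since $\mathbb Ex'=x$, Lemma 3.10 applies both to $(f,z,x)$ and to $(\bar f,\mathbf 1-z,\mathbf 1-x)$. It yields
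$$\mathbb EM_j\le10\min\Big\{\max_{u\le x}F(u),\ \max_{u\ge x}F(u)\Big\}.$$
Summing (2) over the stages and using $\sum_j\epsilon_j\le\epsilon/10$ proves (iii).

Part (iv) is proved in Appendix A.3. ∎

*Proof of Theorem 3.1.* Put $\epsilon'=\epsilon/5$. We compute $x\in P_{\mathcal F}$ by Lemma 2.2 and round it by Theorem 3.2 with $t=1$, using accuracy $\epsilon'$ in both. Parts (i) and (ii) give the fairness claims.

If $f$ is monotone, Lemma 2.2(a) with $T=1$ gives
$$\mathbb Ef(S)\ge(1-\epsilon')(1-1/e-\epsilon')\,\mathrm{OPT}\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$

For general $f$ we may assume $1-r>\epsilon$. Find a minimizer $z$ in the definition of $r$ by linear programming, and suppose first that $z\in P_{\mathcal F}$. Lemma 2.2(b) gives $x$ with $1-\|x\|_\infty\ge(1-r)/4$. For any $u\le x$ we can write $x=u\oplus v$ with $v\le x$, so Fact 2.1(b) gives $F(u)\le4F(x)/(1-r)$. By part (iii),
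$$\mathbb Ef(S)\ge\Big(1-\frac{4\epsilon'}{1-r}\Big)\frac{1-r-\epsilon'}4\,\mathrm{OPT}\ge\frac{1-r-\epsilon}4\,\mathrm{OPT}.$$
If $z\in\mathbf 1-P_{\mathcal F}$, we apply Lemma 2.2(b) to $\bar f$ and let $x$ be the complement of its output. The same argument then bounds $\max_{u\ge x}F(u)$. ∎

The monotone argument also works for overlapping groups, with violation $O(t/\epsilon^2)$. For example, take a graphic matroid and one group for the edges at each vertex. We obtain a spanning tree with expected value at least $1-1/e-\epsilon$ times that of the best tree obeying given degree bounds. It violates each bound by $O(1/\epsilon^2)$.

### 3.4 Hardness of rounding

For disjoint groups, Theorem 3.2(ii) gives $\mathbb E|\delta_c|=O(1/\epsilon)$. This rate is optimal, even for rounding procedures that know $f$ and have unlimited time.

**Theorem 3.11.** *For every sufficiently small $\epsilon>0$, there is an FMSM instance with monotone $f$, a partition matroid and two colors, and a point $x\in P_{\mathcal F}$, with the following property. Every random $S\in\mathcal I$ with $\mathbb Ef(S)\ge(1-\epsilon)F(x)$ satisfies*
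$$\mathbb E\sum_c\big(|S\cap V_c|-u_c\big)^+=\Omega(1/\epsilon).$$

*Proof sketch.* On $m$ pairs of items, we build an objective with bounded marginal values that rewards opposite fluctuations in the two colors. The multilinear extension collects a reward of order $\sqrt m$. An independent set can match it only by exceeding an upper bound by order $\sqrt m$. We take $m=\Theta(1/\epsilon^2)$. See Appendix A.4. ∎

## 4 Monotone case

We now keep the upper bounds exact. We begin with the smallest possible violation of the lower bounds.

**Theorem 4.1.** *There is a polynomial-time algorithm for monotone FMSM whose output $S\in\mathcal I$ satisfies $\mathbb Ef(S)\ge\mathrm{OPT}/24$ and, with probability one,*
$$\ell_c-1\le|S\cap V_c|\le u_c\qquad\text{for all }c.$$

Rule II protects a color until only two of its items are live. The resulting correlations are too large for Lemma 3.9, so we need a different potential.

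**Lemma 4.2.** *For monotone $f$, there is a $\sqrt{67/33}$-dominant, $O(f(V))$-regular function $\Psi$ on $[0,1]^V$ such that, for all $y$,*
$$\tfrac12F(0.088\,y)\le\Psi(y)\le F(y/2).$$

*Proof sketch.* We take $\Psi(y)=2\int_0^{1/2}F(s\,\varphi(y))\,ds$, with a convex function $\varphi$ applied to each coordinate. The convexity of $\varphi$ creates the diagonal of the Hessian. Integration by parts in $s$ bounds the weighted row sums, and monotonicity bounds individual entries. See Appendix A.5. ∎

*Proof of Theorem 4.1.* Delete every item that belongs to no feasible set; this can be tested by linear optimization over $P_{\mathcal F}$. Then $f(V)\le n\,\mathrm{OPT}$. Obtain $x\in P_{\mathcal F}$ from Lemma 2.2(a) with $T=0.088$ and $\epsilon=10^{-4}$. Run Algorithm 1 once, with Rule II and $h=1$, and let $\mathbf 1_{S'}$ be its output.

The steps are $\sqrt{67/33}$-decorrelated. For a suitable inverse-polynomial $\gamma$, Lemmas 3.7 and 4.2 give
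$$\mathbb EF(\mathbf 1_{S'}/2)\ge\Big(\frac{1-e^{-0.088}-10^{-4}}2-10^{-4}\Big)\mathrm{OPT}\ge\frac{\mathrm{OPT}}{24}.$$

The sum over a color is preserved until at most two of its items are live. Each of these then changes by strictly less than one. So $|S'\cap V_c|$ differs from $x(V_c)$ by less than $2$. Being an integer, it lies in $[\ell_c-1,u_c+1]$.

Suppose a color has $u_c+1$ items in $S'$. Then $u_c\ge1$, because coordinates equal to zero never move. Choose two of these items and delete one of them uniformly at random. Do this independently for all such colors, and call the result $S$. It is independent and satisfies the stated bounds.

Given $S'$, convexity along the directions $\mathbf 1_i-\mathbf 1_j$ shows that $\mathbb Ef(S)\ge F(z)$. Here $z$ equals $1/2$ on the chosen pairs and agrees with $\mathbf 1_{S'}$ elsewhere. By monotonicity, $F(z)\ge F(\mathbf 1_{S'}/2)$. ∎

If only a few colors have small lower bounds, exact upper bounds are compatible with a nearly optimal ratio.

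**Corollary 4.3.** *For every $\epsilon\in(0,1)$ there is a threshold $\ell^*=O(1/\epsilon^3)$ with the following property. If $C_0$ colors have $\ell_c<\ell^*$, then monotone FMSM has an algorithm with running time $(n+1)^{C_0\ell^*}\operatorname{poly}(n)$ whose output $S\in\mathcal I$ satisfies $\mathbb Ef(S)\ge(1-1/e-3\epsilon)\mathrm{OPT}$ and, with probability one,*
$$\max\{(1-\epsilon)\ell_c,\ \ell_c-O(1/\epsilon^2)\}\le|S\cap V_c|\le u_c\qquad\text{for all }c.$$

*Proof.* Take $\Delta$ from Theorem 3.2 with $t=1$, and let $\ell^*=\lceil\Delta/\epsilon\rceil$. Let $O$ be an optimal set. For each color with $\ell_c<\ell^*$, guess whether $|O\cap V_c|<\ell^*$. If so, guess $O\cap V_c$ and fix the coordinates in $V_c$ accordingly. Otherwise add the constraint $x(V_c)\ge\ell^*$.

For each guess that leaves a nonempty part of $P_{\mathcal F}$, apply Lemma 2.2(a) with $T=1$ and then Theorem 3.2. From each color above its upper bound, delete a uniformly random subset of the size of the excess. Return the best set found.

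Fixed colors are unchanged by the rounding. Every other color has $x(V_c)\ge\ell^*$, so it retains at least $x(V_c)-\Delta\ge(1-\epsilon)x(V_c)$ items. This proves the bounds.

Each item survives the deletion with probability at least $\ell^*/(\ell^*+\Delta)\ge1-\epsilon$. Summing marginal values in a fixed order shows that a $1-\epsilon$ fraction of the value survives in expectation. The correct guess thus gives at least $(1-\epsilon)^2(1-1/e-\epsilon)\mathrm{OPT}$. ∎

## 5 Future directions

For rounding with loss $\epsilon$, the best expected violation per color is $\Theta(1/\epsilon)$. The best violation that holds with probability one lies between $\Omega(1/\epsilon)$ and $O(1/\epsilon^2)$, and we do not know its order. We also do not know the best ratio achievable with a violation of one item. In particular, is $1-1/e-\epsilon$ possible with a violation that does not depend on $\epsilon$? By Theorem 3.11, a proof cannot rely only on rounding an arbitrary fractional point with loss $\epsilon$.

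## A Missing proofs

This appendix completes every argument that was sketched or postponed above.

### A.1 Proofs of Section 3.1

We use that submodular minimization, and line search in a matroid polytope, take polynomial time (Grötschel, Lovász and Schrijver, 1988).

*Proof of Lemma 3.4.* Among sets of columns of $A$, let $E$ be the largest minimizer of the submodular function $\operatorname{rank}(E)-\theta|E|$. The set of all columns has value at most zero, so $E\ne\emptyset$. Since $E$ is a minimizer,
$$\operatorname{rank}(E)-\operatorname{rank}(E\setminus X)\le\theta|X|\qquad\text{for all }X\subseteq E.\tag{3}$$
Start with $D_{ll}=1$ for $l\in E$, and $D_{ll}=0$ otherwise. Columns outside $E$ always have $\Pi_{ll}=0$. If $\operatorname{rank}(E)=0$, then $\Pi=0$ and we are done.

Otherwise let $\eta=(\tau-\theta)/4$. While some $l$ has $\Pi_{ll}>\tau$, multiply $D_{ll}$ by $1-\eta$ and recompute $\Pi$. Each update multiplies $D_{ll}^2$ by $1-\beta$, where $\beta=2\eta-\eta^2\in[\eta,2\eta]$. We bound the number of updates.

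Restrict $A$ and $D$ to the columns in $E$, and keep a maximal linearly independent set of rows of $A$. Let $Z=\det(AD^2A^\top)$, with initial value $Z_0$. If $a$ is column $l$ of $A$, then
$$\Pi_{ll}=D_{ll}^2\,a^\top(AD^2A^\top)^{-1}a.$$
By the matrix determinant lemma, an update multiplies $Z$ by $1-\beta\Pi_{ll}$. After $T$ updates we therefore have $Z\le Z_0\exp(-\beta\tau T)$.

Suppose column $l$ has been updated $n_l$ times. Choose a column basis $E_0\subseteq E$ greedily, in non-decreasing order of $n_l$. For $j\ge1$ let $X_j=\{l\in E:n_l\ge j\}$. By (3),
$$|E_0\cap X_j|=\operatorname{rank}(E)-\operatorname{rank}(E\setminus X_j)\le\theta|X_j|.$$
Summing over $j$ gives $\sum_{l\in E_0}n_l\le\theta T$. The Cauchy–Binet formula and the integrality of $A$ now give
$$Z\ge\prod_{l\in E_0}D_{ll}^2\ge(1-\beta)^{\theta T}\ge\exp\Big(-\frac{\beta\theta T}{1-\beta}\Big)\ge\exp\big(-\beta(\theta+\beta)T\big),$$
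where the last step uses $\theta+\beta\le1$. Comparing the two bounds on $Z$ yields $\beta(\tau-\theta-\beta)T\le\ln Z_0$. Hence $T\le(\ln Z_0)/(2\eta^2)$, which is polynomial. ∎

*Proof of Lemma 3.5.* Write $d=\omega B\xi$, where $\xi$ is a uniformly random column of $D(I-\Pi)$ with a random sign. Since $AD(I-\Pi)=0$ and $I-\Pi$ is an orthogonal projection,
$$A\xi=0,\qquad\mathbb E\,\xi\xi^\top=\tfrac1qD(I-\Pi)D,\qquad\mathbb E\,\xi_l^2\ge\tfrac{1-\tau}qD_{ll}^2.\tag{4}$$

*(a)* The step is supported on $L$. It has zero sum on every active group and on every block, by the choice of atoms and by $A\xi=0$. The live items of a tight set form a union of blocks. So every constraint of $P_{\mathcal I}\cap Q$ that is tight at $x$ remains tight, and in particular $\omega>0$. As $D\ne0$, (4) shows that some $v^l$ is nonzero, so $\omega$ is finite.

*(b)* From $\Pi^2=\Pi$ we get $\sum_{m\ne l}\Pi_{lm}^2=\Pi_{ll}(1-\Pi_{ll})$. By (4),
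$$\sum_{m\ne l}\operatorname{corr}(\xi_l,\xi_m)^2\le\sum_{m\ne l}\frac{\Pi_{lm}^2}{(1-\Pi_{ll})(1-\Pi_{mm})}\le\frac{\tau}{1-\tau}.$$
Let item $i$ belong to atom $l$. Its partner in that atom, if any, moves by $-d_i$ and contributes no positive correlation. Any other atom $m$ has at most one item positively correlated with $i$, and that correlation equals $|\operatorname{corr}(\xi_l,\xi_m)|$. This proves the first claim.

For the second, let $\tilde a=B^\top a$. Using $I-\Pi\preceq I$ and (4),
$$\mathbb E(a\cdot d)^2\le\frac{\omega^2}q\sum_l\tilde a_l^2D_{ll}^2\le\frac{\omega^2}{1-\tau}\sum_l\tilde a_l^2\,\mathbb E\xi_l^2\le\frac2{1-\tau}\sum_ia_i^2\,\mathbb Ed_i^2.$$

*(c)* If the norm bound determines $\omega$, then $\mathbb E\|d\|_2^2\ge\gamma^2h^2/n^2$. The walk is a martingale in $Q$, so the expected sum of $\|d\|_2^2$ is at most $nh^2$. There are thus at most $n^3/\gamma^2$ such steps in expectation.

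In any other step, one of the $2q\le2n$ outcomes makes a new constraint tight. This lowers the dimension of the minimal face of $P_{\mathcal I}\cap Q$ containing $x$. That dimension never increases, so there are at most $2n^2$ such steps in expectation. Both bounds hold from every state, so the number of steps has an exponential tail on a polynomial scale.

Blocks are found by computing the smallest tight set containing each item, and $\omega$ is found by line search. The vectors $v^l$ depend only on $A$, $B$, $\theta$ and $\tau$, so their bit length is polynomial regardless of $x$. The number $\omega$ solves one linear equation, given by a rank constraint, a box constraint or the norm bound. Each step therefore adds only polynomially many bits to a common denominator of $x$. ∎

### A.2 Proofs of Section 3.2

*Proof of Lemma 3.9.* For $s\in[0,1]$ define
$$\phi(s)=s-\tfrac13\big(1-s^{3/2}-(1-s)^{3/2}\big).$$
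Then $\phi(0)=0$, $\phi(1)=1$ and $\phi'\in[\frac12,\frac32]$. Moreover,
$$\phi''(s)=\phi''(1-s)=\tfrac14\big(s^{-1/2}+(1-s)^{-1/2}\big)\ge\frac1{4\sqrt{s(1-s)}}.$$
In particular $s/2\le\phi(s)\le s$. Applying $\phi$ to each coordinate, put
$$a^k=2^{-k}\phi(y),\qquad b^k=\mathbf 1-2^{-k}\phi(\mathbf 1-y)\qquad(k\ge1).$$
With $\mu=144\rho\le1/2$, define
$$\Psi^0=G,\qquad\Psi^k(y)=G(a^k)+G(b^k)\quad(k\ge1),\qquad\Psi=\sum_{k\ge0}\mu^k\Psi^k.$$
As $0\le G\le M$, we have $G\le\Psi\le G+4\mu M=G+576\rho M$.

*Regularity.* The partial derivatives of $G$ of order at most three are bounded by $8M$ in absolute value. On $[\eta,1-\eta]$ we have $\phi''=O(\eta^{-1/2})$ and $|\phi'''|=O(\eta^{-3/2})$. By the chain rule, each $\Psi^k$ is $O(M)$-regular, uniformly in $k$. So the series can be differentiated termwise, and $\Psi$ is $O(M)$-regular.

*Dominance.* The $i$-th coordinates of $a^k$ and $b^k$ are increasing functions of $y_i$ alone. Hence $\Psi_{ij}\le0$ for $i\ne j$. Fix an interior point $y$ and an index $i$, and set
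$$w_j=\sqrt{y_j(1-y_j)},\qquad\|\Phi\|=\Big(\sum_{j\ne i}w_j^2\,\Phi_{ij}(y)^2\Big)^{1/2},\qquad\Gamma_k=2^{-k}\big(G_i(a^k)-G_i(b^k)\big).$$
Since $a^k\le\frac12\mathbf 1\le b^k$ and $G_i$ is non-increasing, $\Gamma_k\ge0$. Using $G_{ii}=0$ and the symmetry of $\phi''$, we find $\Psi^k_{ii}=\phi''(y_i)\Gamma_k$ for $k\ge1$. Therefore
$$w_i\Psi_{ii}\ge\tfrac14\sum_{k\ge1}\mu^k\Gamma_k.\tag{5}$$

We claim that $\|\Psi^k\|\le36\,\Gamma_{k+1}$ for all $k\ge0$. For $k=0$, we have $a^1\le y/2$ and $b^1\ge(\mathbf 1+y)/2$, so Lemma 3.8 gives $\|G\|\le4\Gamma_1$.

For $k\ge1$, both choices $z\in\{a^k,b^k\}$ satisfy
$$z_j(1-z_j)\ge2^{-k-2}w_j^2,\qquad z/2\ge a^{k+1},\qquad(\mathbf 1+z)/2\le b^{k+1}.$$
Lemma 3.8 then gives
$$\Big(\sum_{j\ne i}w_j^2\,G_{ij}(z)^2\Big)^{1/2}\le2^{1+k/2}\cdot2\cdot2^{k+1}\Gamma_{k+1}=8\cdot2^{3k/2}\,\Gamma_{k+1}.$$
The chain rule contributes a factor of at most $\frac94\cdot4^{-k}$ to each mixed derivative. Adding the two choices of $z$, we get $\|\Psi^k\|\le36\cdot2^{-k/2}\,\Gamma_{k+1}$, which proves the claim.

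Finally, the triangle inequality and (5) give
$$\rho\|\Psi\|\le36\rho\sum_{k\ge0}\mu^k\Gamma_{k+1}=\tfrac14\sum_{k\ge1}\mu^k\Gamma_k\le w_i\Psi_{ii}.\qquad∎$$

### A.3 Proofs of Section 3.3

*Proof of Theorem 3.2(iv).* The argument follows Bansal (2019). For the current point $y$ of the process, let
$$Z(y)=\lambda\,y(V_c)+32\lambda^2\sum_{i\in V_c}y_i(1-y_i).$$
A step $d$ changes $Z$ by $a\cdot d-p$. Here $p=32\lambda^2\sum_{i\in V_c}d_i^2$, and $a$ is supported on $V_c$ with $a_i=\lambda+32\lambda^2(1-2y_i)$. We have $|a_i|\le2|\lambda|$, $|a\cdot d|\le1$ and $0\le p\le1$.

Lemma 3.5(b) with $\tau\le1/2$ gives $\mathbb E(a\cdot d)^2\le\frac12\mathbb Ep$. By the symmetry of $d$,
$$\mathbb E\exp(a\cdot d-p)=\mathbb E\big[\cosh(a\cdot d)\,e^{-p}\big]\le\mathbb E\big[(1+(a\cdot d)^2)(1-p/2)\big]\le1.$$
So $\exp(Z)$ is a bounded supermartingale. Initially $Z\le\lambda x(V_c)+32\lambda^2x(V_c)$, and at the end $Z=\lambda|S\cap V_c|$. ∎

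### A.4 Proofs of Section 3.4

*Proof of Theorem 3.11.* Choose an even integer $m$ with $\frac1{1024\epsilon}\le\sqrt m\le\frac1{512\epsilon}$. The colors are $V_1=\{a_1,\dots,a_m\}$ and $V_2=\{b_1,\dots,b_m\}$, and all fairness bounds equal $m/2$. A set is independent if it contains at most one item from each pair $\{a_i,b_i\}$. Let $x=\frac12\mathbf 1\in P_{\mathcal F}$.

*The objective.* Put $W=8\sqrt m$, and let $[u]$ denote the point of $[-W,W]$ nearest to $u$. Define
$$g(u,v)=u+v-\frac{[u][v]}W-(|u|-W)^+-(|v|-W)^+.$$
For fixed $v$, this is piecewise linear in $u$, with successive slopes $2$, $1-[v]/W$ and $0$. The slope lies in $[0,2]$ and is non-increasing in both $u$ and $v$. The same holds with the roles of $u$ and $v$ exchanged.

For a uniformly random $X\subseteq\{1,\dots,m\}$, let
$$u(S)=|\{i\in X:a_i\in S\}|-\tfrac m4,\qquad v(S)=|\{i\notin X:b_i\in S\}|-\tfrac m4.$$
Set $f(S)=\mathbb E_X\,g(u(S),v(S))-g_0$, where $g_0=g(-m/4,-m/4)$. By the slope properties, $f$ is monotone and submodular, $f(\emptyset)=0$, and $F(x)\le2(m/4+m/4)=m$.

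*Independent sets.* For $S\in\mathcal I$, the variables $u(S)$ and $v(S)$ depend on disjoint sets of indices, so they are independent. Jensen's inequality, applied to one variable at a time, gives
$$f(S)+g_0\le g\Big(\frac{|S\cap V_1|-m/2}2,\ \frac{|S\cap V_2|-m/2}2\Big)\le\sum_c\big(|S\cap V_c|-m/2\big)^+.\tag{6}$$

*The fractional point.* For $S=R(x)$, both $u=u(S)$ and $v=v(S)$ are centered $\mathrm{Bin}(m,1/4)$ variables. Different indices contribute independently, and no index contributes to both. So $\mathbb E[uv]=-m/16$. The binomial fourth-moment formula gives $\mathbb Eu^4=\mathbb Ev^4\le3(3m/16)^2\le m^2/9$. We also have
$$g(u,v)\ge u+v-\frac{uv}W-\frac{3(u^4+v^4)}{W^3}.$$
Indeed, let $s=\max\{|u|,|v|\}$. If $s\le W$, then $g=u+v-uv/W$. Otherwise these two expressions differ by at most $s^2/W+2s\le3s^4/W^3$. Taking expectations,
$$F(x)+g_0\ge\frac m{16W}-\frac{m^2}{W^3}=\frac{3\sqrt m}{512}.\tag{7}$$

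Suppose now that $\mathbb Ef(S)\ge(1-\epsilon)F(x)$, which is at least $F(x)-\epsilon m$. By (6) and (7), the expected total excess is at least
$$\frac{3\sqrt m}{512}-\epsilon m\ge\frac{\sqrt m}{256}=\Omega(1/\epsilon).\qquad∎$$

### A.5 Proofs of Section 4

*Proof of Lemma 4.2.* Let
$$c_0=\int_0^1e^{-3\sqrt u}\,du=\tfrac29\big(1-4e^{-3}\big)>0.177.$$
Let $\varphi:[0,1]\to[0,1]$ be the inverse of the increasing bijection $v\mapsto c_0^{-1}\int_0^ve^{-3\sqrt u}\,du$. Then
$$\varphi'=c_0\,e^{3\sqrt\varphi},\qquad\varphi''=\frac{3(\varphi')^2}{2\sqrt\varphi}.\tag{8}$$
Thus $\varphi$ is convex and $c_0s\le\varphi(s)\le s$. Applying $\varphi$ to each coordinate, define
$$\Psi(y)=2\int_0^{1/2}F(s\,\varphi(y))\,ds.$$

*Value.* Monotonicity gives $\Psi(y)\le F(y/2)$. For $s\le1/2$, monotonicity and concavity along $y$ give $F(s\varphi(y))\ge F(sc_0y)\ge2s\,F(c_0y/2)$. Integrating, $\Psi(y)\ge\frac12F(c_0y/2)\ge\frac12F(0.088\,y)$.

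*Regularity.* By (8) and $\varphi(s)\ge c_0s$, we have $\varphi'(s)=O(1)$, $\varphi''(s)=O(s^{-1/2})$ and $|\varphi'''(s)|=O(s^{-3/2})$. The chain rule shows that $\Psi$ is $O(f(V))$-regular.

*Dominance.* Fix an interior point $y$ and put $v=\varphi(y)$. For $i\ne j$ let
$$Y_i=2\int_0^{1/2}s\,F_i(sv)\,ds\ge0,\qquad Y_{ij}=-2\int_0^{1/2}s^2F_{ij}(sv)\,ds\ge0.$$
Then $\Psi_{ii}=\varphi''(y_i)Y_i$ and $\Psi_{ij}=-\varphi'(y_i)\varphi'(y_j)Y_{ij}\le0$. Integration by parts and $F_i\ge0$ give
$$\sum_{j\ne i}v_jY_{ij}=-2\int_0^{1/2}s^2\,\frac{d}{ds}F_i(sv)\,ds\le2Y_i.\tag{9}$$

For any $z$, the quantity $F_i(z)+(1-z_j)F_{ij}(z)$ is the value of $F_i$ after setting $z_j=1$, so it is non-negative. Hence $-F_{ij}(sv)\le F_i(sv)/(1-s)$.

The function $s/(1-s)$ is increasing in $s$, whereas $F_i(sv)$ is non-increasing. Chebyshev's integral inequality for the measure $s\,ds$ therefore gives
$$Y_{ij}\le\kappa Y_i,\qquad\text{where}\quad\kappa=\frac{\int_0^{1/2}s^2/(1-s)\,ds}{\int_0^{1/2}s\,ds}=8\ln2-5<0.546.\tag{10}$$

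Choose the weights $w_j=\sqrt{v_j}/\varphi'(y_j)$. By (8), $w_i\Psi_{ii}=\frac32\varphi'(y_i)Y_i$. By (9) and (10),
$$\Big(\sum_{j\ne i}w_j^2\Psi_{ij}^2\Big)^{1/2}=\varphi'(y_i)\Big(\sum_{j\ne i}v_jY_{ij}^2\Big)^{1/2}\le\sqrt{2\kappa}\;\varphi'(y_i)\,Y_i.$$
Since $\frac{67}{33}\cdot2\kappa<2.22<\frac94$, the function $\Psi$ is $\sqrt{67/33}$-dominant. ∎
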